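# Sharp rates for removing the uniform component of a two-class mixture in Besov spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that $n$ observations on the $d$-dimensional torus have density $\theta+(1-\theta)f$, where $\theta$ is known and $f$ is a bounded density in a sufficiently large ball of $B^s_{p,q}$. We determine, up to constants, the least total variation error with which they can be converted into $m$ independent observations from $f$. For densities $f\ge a>0$, the result covers all $1\le p,q\le\infty$ and all $m\le cn$, outside the boundary cases $s=2$, $s=d/p$ and $\theta/((1-\theta)a)\in\mathbb N$. The error is the sum of two terms. One is governed by small clusters of observations, and its exponent is a step function of $\theta$. The other is caused by spatial inhomogeneity. The case $m=1$ gives the order of the least $L^1$ bias of an estimator that is itself a density. If $f$ may vanish, drawing from a linear wavelet estimator is rate optimal.

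**Keywords:** two-class mixture; Besov space; Le Cam deficiency; Bernoulli factory; convergence rate

**Mathematics Subject Classification:** 62G07, 62B15, 62G20

## 1. Introduction and main results

Suppose that $X_1,\dots,X_n$ are independent random vectors in the torus $\mathbb T^d=[0,1)^d$, each with density
$$g(x)=\theta+(1-\theta)f(x).\tag{1.1}$$
The proportion $\theta\in(0,1)$ is known and the density $f$ is unknown. No observation is known to come from $f$. We ask how accurately the data can be converted into $m$ observations that do.

Model (1.1) describes p-values in multiple testing and data contaminated by uniform noise. Robin et al. [1], Nguyen and Matias [2] and Chagny et al. [3] estimated $f$ by weighted kernel methods. For known $\theta$, Kou and Chen [4] showed that wavelet estimators attain, up to logarithmic factors, the Besov rates that Donoho et al. [5] obtained from direct observations. This suggests that the uniform component costs only a constant fraction of the sample, whatever the statistical task. The quantity that decides this is the deficiency of Le Cam [6].

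Nussbaum [7] and Brown and Zhang [8] identified the smoothness threshold $1/2$ for the equivalence of univariate density estimation with white noise. Ray and Schmidt-Hieber [9] found the order of the corresponding deficiencies for Hölder smoothness in $(1/2,1]$. Canonne et al. [10] and Axelrod et al. [11] showed that correcting or enlarging a sample can be easier than learning its law. On a two-point space, removing a known component is a Bernoulli factory problem, studied by Keane and O'Brien [12] and by Nacu and Peres [13]. Repeated values are used in [14] to sample from integer powers of a discrete law. We know of no published result that gives the order of the deficiency in model (1.1).

We write $|x|$ for the maximum norm, and balls refer to this norm. Let $s>0$ and $1\le p,q\le\infty$. With $\omega_N(f,y)_p$ the $L^p$ modulus of smoothness of integer order $N>s$, put
$$\|f\|_{B^s_{p,q}}=\|f\|_p+\big\|\big(2^{js}\omega_N(f,2^{-j})_p\big)_{j\ge0}\big\|_{\ell_q}.$$
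The following facts are standard (see [15]).

**Lemma 1.1.** *(1) Different integers $N>s$ give equivalent norms.*

*(2) Every $f\in B^s_{p,q}$ is a sum of trigonometric polynomials $f_j$, $j\ge0$, with $\|\partial^\alpha f_j\|_p\le C_\alpha2^{j(|\alpha|-s)}\|f\|_{B^s_{p,q}}$ for derivatives of every order $|\alpha|$.*

*(3) If $s>d/p$, then $B^s_{p,q}$ embeds continuously in $B^{s-d/p}_{\infty,\infty}$.*

For $0\le a<1$, let
$$\mathcal F_a=\Big\{f:\ \int f=1,\quad a\le f\le L,\quad\|f\|_{B^s_{p,q}}\le L\Big\}.$$
Throughout, $L$ exceeds a constant $L_0(s,p,q,d)$. This is needed only for the lower bounds. A *sampler* is a Markov kernel $\mathcal K$ from $(\mathbb T^d)^n$ to $(\mathbb T^d)^m$, and the deficiency is
$$\Delta_{n,m}=\inf_{\mathcal K}\sup_{f\in\mathcal F_a}\mathrm{TV}\big(\mathcal Kg^{\otimes n},f^{\otimes m}\big).$$
Thus any estimator, test or confidence set designed for $m$ direct observations can be run on mixture data, with a change in its law of order $\Delta_{n,m}$. Constants in $\lesssim$, $\gtrsim$ and $\sim$ may depend on $\theta,a,L,s,p,q,d$, but not on $n,m,f$.

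For $a>0$, define
$$\rho=1+\frac{\theta}{(1-\theta)a},\qquad k=\lceil\rho\rceil,\qquad\beta=\frac1{d(k-1)}\min\Big\{s,\frac{2(s+d)}{d+2}\Big\},$$
$$U=m^{1/\min\{p,2\}}\,n^{-s/d}\Big(\frac mn\Big)^{\beta},\qquad
V=\begin{cases}m^{2/p}\,n^{-2s/d},&p\ge2,\\[2pt] m\,n^{-\max\{sp/d,\ 2s/d+1-2/p\}},&p<2.\end{cases}$$

**Theorem 1.1.** *Let $0<a<1$. There is $c>0$ such that the following hold for all large $n$.*

*(1) If $\rho\notin\mathbb N$ and $s\notin\{2,d/p\}$, then $\Delta_{n,m}\lesssim\min\{1,U+V\}$ for $1\le m\le cn$.*

*(2) For every $\rho$ and $s$, one has $\Delta_{n,m}\gtrsim\min\{1,U+V\}$ for $1\le m\le n$.*

**Remark 1.1.** The two terms have different causes. A small relative change $\epsilon$ in $g$ changes $f$ by a relative amount up to $\rho\epsilon$, whereas it changes the frequency of clusters of $j$ observations by about $j\epsilon$. Fine detail must therefore be read from clusters of $k$ points, which gives $U$. At scales below $n^{-1/d}$, the output probabilities of any sampler are nearly log-convex in $\ln g$, whereas $g-\theta$ is strictly log-concave in $\ln g$. This gives $V$, which matters when $f$ has tall, narrow features.

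**Corollary 1.1.** *Let $0<a<1$, $\rho\notin\mathbb N$ and $s\notin\{2,d/p\}$.*

*(1) With the infimum taken over all estimators that are probability densities,*
$$\inf_{\tilde f}\sup_{f\in\mathcal F_a}\|\mathrm E\tilde f-f\|_1=2\Delta_{n,1}\sim n^{-s/d-\beta}+V|_{m=1}.$$

*(2) For each sufficiently small fixed $\varepsilon>0$, the largest $m\le n$ with $\Delta_{n,m}\le\varepsilon$ has order*
$$\min\big\{n,\ n^{sp/d},\ n^{(s/d+\beta)/(1/2+\beta)}\big\}.$$

**Corollary 1.2.** *Let $0<a<1$, with no restriction on $\rho$ or $s$. There is $c>0$ with $\Delta_{n,\lfloor cn\rfloor}\to0$ if and only if $s>d/\min\{p,2\}$.*

**Remark 1.2.** For $p\le2$, this is the condition $s>d/p$ that appears in [4]. It is exactly the condition under which the uniform component costs a constant factor in all decision problems with bounded loss at once.

The answer changes when $f$ may vanish.

**Theorem 1.2.** *Let $a=0$. For all $s>0$ and $n,m\ge1$,*
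$$\Delta_{n,m}\sim\min\big\{1,\ m\,n^{-s/(2s+d)}\big\}.$$
*This order is attained by drawing from the normalized positive part of the linear wavelet estimator of [4].*

## 2. Numerical examples

The entries of Table 1 are computed from the theorems, not simulated. A pair $(x,y)$ means that the least bias has order $n^{-x}$ and that the number of obtainable direct observations has order $n^y$. Except in the last column, $a=1/2$.

**Table 1.** Exponents of the least bias and of the obtainable sample size.

| $(d,s,p)$ | $\theta=0.05$, $k=2$ | $\theta=0.4$, $k=3$ | $\theta=0.7$, $k=6$ | $a=0$ |
|---|---|---|---|---|
| $(1,1,\infty)$ | $(2,\,1)$ | $(3/2,\,1)$ | $(6/5,\,1)$ | $(1/3,\,1/3)$ |
| $(4,1,\infty)$ | $(1/2,\,2/3)$ | $(3/8,\,3/5)$ | $(3/10,\,6/11)$ | $(1/6,\,1/6)$ |
| $(4,1,5/2)$ | $(1/2,\,5/8)$ | $(3/8,\,3/5)$ | $(3/10,\,6/11)$ | $(1/6,\,1/6)$ |
| $(2,1,1)$ | $(1/2,\,1/2)$ | $(1/2,\,1/2)$ | $(1/2,\,1/2)$ | $(1/4,\,1/4)$ |

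**Example 1.** The first row covers Lipschitz densities on the circle. Their estimation rate is $n^{-1/3}$, but for $\theta=0.05$ one observation can be produced with error $n^{-2}$.

**Example 2.** In the third row, the obtainable sample size is limited by $V$ for $\theta=0.05$ and by $U$ for the two larger proportions.

**Example 3.** The last row, with $q=\infty$, covers planar densities of bounded variation. Here $V$ dominates for every $m$, and the exponents do not depend on $\theta$.

## 3. Auxiliary results and proofs

### 3.1. The upper bound

The sampler makes independent local attempts, each using its own share of the data. The first lemma supplies their acceptance step. It combines the Bernstein polynomial construction of [13] with a Taylor bias correction of the kind used in [16].

For $\pi\in[0,1]^K$, a *$\pi$-coin* is a random vector in $\{0,1\}^K$ with independent coordinates and mean $\pi$.

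**Lemma 3.1.** *Let $\Psi:[0,1]^K\to[\eta,1-\eta]$ satisfy $\|\Psi\|_{C^{r+2}}\le B$, where $\eta>0$. There are $D$ and $C$, depending only on $K,r,\eta,B$, with the following property. Suppose that we have $2^{j+1}D$ independent $\pi_j$-coins of unknown mean for each $0\le j\le j_1$, and a known vector $\pi_{j_1+1}\in[0,1]^K$. Then we can generate an event whose probability differs from $\Psi(\pi_0)$ by at most*
$$C\sum_{j=1}^{j_1+1}2^{-j}|\pi_j-\pi_0|^r.$$

*Proof.* Let $\bar\omega_N$ be the average of $N$ $\pi$-coins, and let $B_N\Psi(\pi)=\mathrm E\Psi(\bar\omega_N)$. For $|\alpha|\le r$, the derivative formula for Bernstein polynomials gives $\partial^\alpha B_N\Psi(\pi)=\mathrm EZ_{N,\alpha}$, where
$$Z_{N,\alpha}=\prod_{i=1}^K\frac{N!}{(N-\alpha_i)!}\cdot\nabla^\alpha\Psi(S/N)=\partial^\alpha\Psi(\bar\omega_N)+O(1/N).$$
Here $\nabla^\alpha$ is the forward difference with step $1/N$, and $S_i$ sums coordinate $i$ of the first $N-\alpha_i$ coins. A second-order expansion now gives $\|B_N\Psi-\Psi\|_{C^r}=O(1/N)$.

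Given $\bar\omega_N$, the average $\bar\omega_{N/2}$ has mean $\bar\omega_N$ and variance $O(1/N)$, and its conditional law does not involve $\pi$. Hence $\mathrm E[Z_{N,\alpha}-Z_{N/2,\alpha}\mid\bar\omega_N]$ is an unbiased estimator of $\partial^\alpha(B_N\Psi-B_{N/2}\Psi)(\pi)$, and it is bounded by $O(1/N)$.

Write $\Psi=B_D\Psi+\sum_{j=1}^{j_1+1}\Psi_j$, where $\Psi_j=B_{2^jD}\Psi-B_{2^{j-1}D}\Psi$ for $j\le j_1$. Then $\|\Psi_j\|_{C^r}=O(2^{-j}/D)$ for all $j\le j_1+1$. The derivatives of $\Psi_j$ at $\pi_j$ have unbiased estimators of the same size, and for $j=j_1+1$ they are known. From $r$ further coins of each type, each monomial $(\pi_0-\pi_j)^\alpha$ with $|\alpha|<r$ has an independent unbiased estimator bounded by one.

Consequently the Taylor polynomial of $\Psi_j$ at $\pi_j$ of degree $r-1$, evaluated at $\pi_0$, has an unbiased estimator bounded by $O(2^{-j}/D)$. Add these estimators to $\Psi(\bar\omega_D)$, computed from $\pi_0$-coins. For large $D$ the sum lies in $[0,1]$, and we use it as the probability of the event. Taylor's formula gives the error bound. ∎

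Assume now the hypotheses of Theorem 1.1(1), so that $k>\rho$. Put $\mathcal R=U+V$. Since $\beta\le s/d$,
$$\mathcal R\ge\sqrt m\,n^{-2s/d}.\tag{3.1}$$
The density $g$ lies between $g_-=\theta+(1-\theta)a$ and $g_+=\theta+(1-\theta)L$.

Write $\langle\cdot\rangle_Q$ for the average over $Q$. Let $A_y(x)$ be the average of $g$ over the cube of side $y$ centered at $x$, and let $o_y(x)$ be the average of $|g(x+z)-g(x)|$ over $|z|\le y$. Any cube $Q\ni x$ of side $y$ satisfies $|\langle g\rangle_Q-g(x)|\le2^do_y(x)$.

We measure errors in the norm
$$\|e\|_*=\inf\big\{m\|e'\|_1+\sqrt m\,\|e''\|_2:\ |e|\le e'+e'',\ e',e''\ge0\big\}.$$
Averaging over the cells of a partition does not increase it. Also
$$\|e\|_*\le2m^{1/\min\{p',2\}}\|e\|_{p'}\qquad(1\le p'\le\infty).\tag{3.2}$$
For $p'<2$, this follows by splitting $|e|$ at the height $m^{1/p'}\|e\|_{p'}$.

Fix an integer $J>s/2$, and let $\mathcal L_1,\dots,\mathcal L_J$ be the Lagrange polynomials for the nodes $1^2,\dots,J^2$. For $0<h\le H\le t\le1$ and $\gamma=(h/H)^2$, define
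$$u=\sum_{i=1}^J\mathcal L_i(0)A_{it},\qquad b=\sum_{i=1}^J\big(\mathcal L_i(\gamma)-\mathcal L_i(0)\big)A_{iH}.\tag{3.3}$$
The weights in $u$ sum to one. Those in $b$ are $O(\gamma)$ and sum to zero.

**Lemma 3.2.** *(1) $\|u-g\|_p\lesssim t^s$ and $\|A_h-g-b\|_p\lesssim h^s+\gamma H^s$.*

*(2) $\|(u-g)^2\|_*\lesssim(1+nt^d)^{2s/d}\mathcal R$.*

*(3) If $s<d/p$ and $r\ge\max\{p,d\}$ is fixed, then $\|o_y^r\|_*\lesssim(1+ny^d)^{sp/d}\mathcal R$.*

*Proof.* For a smooth function, the cube average of side $y$ is a polynomial of degree less than $J$ in $y^2$, plus a remainder. In $L^p$, this remainder is at most $Cy^{2J}$ times the norm of the derivatives of order $2J$. Lagrange interpolation reproduces the polynomial. Apply this, and the analogous expansion of order two, to the terms in Lemma 1.1(2):
$$\|u-g\|_p\lesssim\sum_j2^{-js}\min\{1,(2^jt)^{2J}\},$$
$$\|A_h-g-b\|_p\lesssim\sum_j2^{-js}\min\{1,(2^jh)^2,\gamma(2^jH)^{2J}\}.$$
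Since $s<2J$ and $s\ne2$, these sums are piecewise geometric, and (1) follows.

By Lemma 1.1(3) and boundedness, also $\|u-g\|_\infty\lesssim t^{(s-d/p)_+}$. For $p<2$, part (2) follows from $\|(u-g)^2\|_*\le m\|u-g\|_p^p\|u-g\|_\infty^{2-p}$. For $p\ge2$, use (3.2) with $p'=p/2$, together with (3.1).

For (3), let $r'\ge r$. Boundedness gives $\omega_N(g,y)_{r'}^{r'}\lesssim\omega_N(g,y)_p^p\lesssim y^{sp}$. Since $sp/r'<1$, Lemma 1.1(1) gives the same bound for $\omega_1$. Hence $\int o_y^{r'}\lesssim y^{sp}$. Take $r'=r$ if $p<2$ and $r'=rp/2$ otherwise, and apply (3.1) and (3.2). ∎

We call $s>d/p$ the *continuous case* and put $\varsigma=1/2$ there. We call $s<d/p$ the *rough case* and put $\varsigma=(1-sp/d)/3$ there. In the rough case we may assume $m\le n^{1-3\varsigma}$, because otherwise $V\ge1$.

Partition $\mathbb T^d$ into $M$ dyadic *cells* of side $\ell$. Here $M$ is the least power of $2^d$ that is at least $\max\{2/c_*,4^d\}\,m$. The constant $c_*$ is chosen in Lemma 3.3, independently of $M$.

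Except on an event of probability $e^{-cn}$, the sample provides a Poisson process of intensity $ng/2$. Independent marking splits it into independent Poisson processes. We spend intensity $ng/4$ on two preliminary estimators.

The first is the linear Haar estimator $\hat g$, that is, the histogram with dyadic bins of side $y_1\sim n^{(\varsigma-1)/d}$, truncated to $[g_-,g_+]$. The second is needed only in the rough case. Split the same process into $k$ parts, form histograms $\tilde g_1,\dots,\tilde g_k$ with dyadic bins of side $y_0\sim n^{-1/d}$, and put $\hat I_Q=\langle\tilde g_1\cdots\tilde g_k\rangle_Q$ for each cell $Q$. This is an average of at least a constant times $n^{3\varsigma}$ independent variables with bounded moments of every order.

By the inequalities of Bernstein and Rosenthal, the bounds
$$|\hat g-g|\lesssim o_{y_1}+n^{-\varsigma/3},\qquad|\hat I_Q-\langle g^k\rangle_Q|\lesssim\langle o_{y_0}\rangle_Q+n^{-\varsigma}\tag{3.4}$$
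hold at all points and in all cells, except with probability smaller than every power of $1/n$. We condition on preliminary estimators satisfying (3.4).

**Lemma 3.3.** *Let $\Lambda=J^d$ in the continuous case and $\Lambda=n^{2\varsigma}$ in the rough case. There are constants $0<c_*\le1/(2L)$ and $C_1,C_2\ge1$ with the following property.*

*Let $\nu\le n$ and $R\in[\ell,1/4]$ satisfy $\nu R^d\ge\Lambda$. From a Poisson process of intensity $C_1\nu g$ on the ball of radius $R$ about the center of a cell $Q$, one can make an attempt that succeeds with probability at most $1/2$ and then returns a point of $Q$. The sub-probability density $\varphi_{Q,\nu}$ of this point does not depend on $R$, and*
$$e_\nu=\sum_Q\ell^d\varphi_{Q,\nu}-c_*f\qquad\text{satisfies}\qquad\|e_\nu\|_*\lesssim(n/\nu)^{C_2}\mathcal R.$$

*Proof.* If $\nu<n^{1-\varsigma}$, let the attempt fail. The bound then follows from (3.1) for large $C_2$. So assume $\nu\ge n^{1-\varsigma}$, and put $T=\nu\ell^d\sim\nu/m$ and $t=\nu^{-1/d}$. Until Step 5, suppose that $T$ exceeds a large constant $T_0$.

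*Step 1: a proposal from clusters.* Let $N$ be the least $d$-th power of an integer with $N\ge T^{k/(k-1)}$, and set
$$h=\ell N^{-1/d},\quad\lambda=\nu h^d,\quad\kappa=N\lambda^k/k!,\quad\gamma=\lambda^{2/(d+2)},\quad H=h\gamma^{-1/2}.$$
Then $\lambda\le T^{-1/(k-1)}$, $\kappa\sim1$, $\nu H^d=\gamma$, and
$$h^s+\gamma H^s=t^s\big(\lambda^{s/d}+\lambda^{2(s+d)/(d(d+2))}\big)\le2t^sT^{-\beta}.\tag{3.5}$$

Divide $Q$ into $N$ cubes of side $h$. Shift their lower corners by one uniform vector in $[0,h)^d$, obtaining $z_1,\dots,z_N$. The cubes of side $h$ centered at the $z_i$ are disjoint. Take a process of intensity $\nu g$, and call such a cube *marked* if it contains exactly $k$ points. Propose $z_i$ if its cube is the only marked one.

Put
$$\vartheta(y)=e^{-\lambda y}\frac{(\lambda y)^k}{k!},\qquad\Phi(y)=\frac{y^ke^{-\lambda y}}{1-\vartheta(y)},\qquad P=\prod_{i=1}^N\big(1-\vartheta(A_h(z_i))\big)\sim1.$$
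The proposed point $x$ determines the shift, and therefore $P$. Its sub-probability density is $\ell^{-d}\kappa P\,\Phi(A_h(x))$.

*Step 2: acceptance probabilities.* With probability $1/4$, propose a uniform point of $Q$. With probability $1/4$, use Step 1. Otherwise fail. With $u,b$ from (3.3) and $v=u+b$, all evaluated at the proposed point, we aim at the respective acceptance probabilities
$$\Psi^{(0)}=c'\Big(v-b-\theta-\frac{\Phi(v)}{\Phi'(v)}\Big),\qquad\Psi^{(1)}=\frac{c'}{\kappa P\,\Phi'(v)}.$$
As $\lambda\to0$, uniformly for $y\in[g_-,g_+]$,
$$y-\theta-\Phi(y)/\Phi'(y)\longrightarrow y(1-1/k)-\theta\ \ge\ g_-(1/\rho-1/k)>0.$$
Choose $T_0$ large and $c'$ small. Both expressions then lie in a fixed interval $[\eta,1-\eta]$ whenever $v$ is near $[g_-,g_+]$ and $b$ is near zero. We truncate $v$ and $b$ smoothly to these neighborhoods. The truncation has no effect where
$$\Omega=\sum_{i=1}^J(o_{it}+o_{iH})$$
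is below a fixed positive constant. At such points, Taylor's formula gives
$$\Psi^{(0)}+\kappa P\,\Phi(A_h)\Psi^{(1)}=c'\big(A_h-b-\theta+O((A_h-v)^2)\big).\tag{3.6}$$
Put $c_*=c'(1-\theta)/4$, with $c'$ small enough that $c_*\le1/(2L)$.

*Step 3: realizing these probabilities.* Consider the vector
$$\pi_0=\big((e^{-A_{it}(x)})_{i\le J},\ (e^{-\gamma A_{iH}(x)})_{i\le J},\ P\big).$$
Coins for the first $2J$ coordinates record whether a process of intensity $\nu i^{-d}g$ leaves empty the cube of side $it$, or $iH$, about $x$. A coin for the last coordinate records whether a fresh process has no marked cube.

Because the weights in $b$ are $O(\gamma)$, both $u$ and $b$ are linear combinations, with bounded coefficients, of the logarithms of the coordinates of $\pi_0$. All these coordinates are bounded away from zero. Hence the truncated $\Psi^{(0)}$ and $\Psi^{(1)}$ extend to functions of $\pi_0\in[0,1]^{2J+1}$ that satisfy the hypotheses of Lemma 3.1, uniformly in $T$, for any fixed $r$.

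For $j\ge1$, obtain $\pi_j$ from $\pi_0$ by replacing every $A_{it}(x)$ and $A_{iH}(x)$ by a number $\hat u_j$, and $P$ by $\hat P$. These are chosen as follows.

- In the continuous case, $j_1=0$ and $\hat u_1=\hat g(x)$. The number $\hat P$ is $P$ computed with $\hat g$ in place of $g$.
- In the rough case, $2^{j_1}\sim n^\varsigma$ and $\hat P=e^{-\kappa\hat I_Q}$. For $1\le j\le j_1$ we take $\hat u_j=A_{t_j}(x)$ with $t_j=(2^jj^2/\nu)^{1/d}$, and $\hat u_{j_1+1}=\hat g(x)$.

For $1\le j\le j_1$, a $\pi_j$-coin needs $2J$ processes of intensity $\nu2^{-j}j^{-2}g$. All the coins required by Lemma 3.1 therefore use total intensity $O(\nu)g$, which fixes $C_1$. Every cube used has its center in $Q$ and side at most $R$, so it lies in the given ball. We accept according to Lemma 3.1.

*Step 4: the error.* Note that $A_h-v=(A_h-g-b)-(u-g)$ and that $A_h-g-b$ is bounded. By (3.6),
$$|e_\nu|\lesssim|A_h-g-b|+(u-g)^2+\Omega^r+|\hat P-P|^r+\sum_{j=1}^{j_1+1}2^{-j}|\hat u_j-g|^r.\tag{3.7}$$
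The term $\Omega^r$ also covers the points where truncation acts, since $e_\nu$ is bounded. The first two terms have the required norm by Lemma 3.2, (3.2) and (3.5).

In the continuous case, $g$ is Hölder continuous. By (3.4), the last three terms are uniformly $O(n^{-cr})$, with $c>0$ independent of $r$. For large $r$ they are negligible by (3.1).

In the rough case, $T\gtrsim n^{2\varsigma}$ and
$$-\ln P=\frac\kappa N\sum_iA_h(z_i)^k+O(\lambda).$$
The cubes about the $z_i$ tile a translate of $Q$ by at most $h$. So this average of $k$-th powers is within $O(\langle o_h\rangle_Q+h/\ell)$ of $\langle g^k\rangle_Q$. By (3.4) and Jensen's inequality,
$$|\hat P-P|^r\lesssim\langle o_h^r+o_{y_0}^r\rangle_Q+n^{-cr}.$$
For large $r$, Lemma 3.2(3) and (3.1) bound the norm of the last three terms in (3.7) by a constant times
$$\Big[(n/\nu)^{sp/d}\sum_{j\ge1}2^{-j}(2^jj^2)^{sp/d}+n^{-\varsigma}n^{\varsigma sp/d}\Big]\mathcal R\lesssim(n/\nu)\,\mathcal R.$$
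The series converges because $sp<d$.

*Step 5: small $T$.* For large $n$, the inequality $T\le T_0$ can hold only in the continuous case. With probability $1/4$, propose a uniform point, and otherwise fail. Realize the acceptance probability $c'(u-\theta)$ as in Step 3. Then $|e_\nu|\lesssim|u-g|+n^{-cr}$. Since $t^s\lesssim t^sT^{-\beta}$, Lemma 3.2(1) and (3.2) finish the proof. ∎

The next lemma shares the data among the attempts without a logarithmic loss. An attempt in a crowded region receives a thinner process on a larger ball.

**Lemma 3.4.** *Let $x_1,\dots,x_M$ be the centers of $M$ cells drawn independently and uniformly. There are radii $R_l\in[\ell,1/4]$, depending only on these centers, and a constant $C_3$, such that*
$$\sum_lR_l^{-d}\,1_{\{|z-x_l|\le R_l\}}\le C_3M\quad\text{for all }z,\qquad\mathbf P(R_l>w\ell\mid x_l)\lesssim e^{-w}\quad\text{for }w\ge1.$$

*Proof.* Let $\mathcal N(z,y)$ count the $x_l$ within distance $y$ of $z$, and put $K=2\cdot13^d+2$. Call $(z,y)$ *crowded* if $y\ge\ell$ and $\mathcal N(z,y)>KMy^d$. This forces $y<1/4$. Define
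$$R(x)=\max\Big\{\ell,\ \sup_{(z,y)\text{ crowded}}\big(y-|x-z|/2\big)\Big\},\qquad R_l=R(x_l).$$
The function $R$ is $1/2$-Lipschitz, and $(z,2R(z))$ is never crowded. If $|z-x_l|\le R_l$, then $\frac23R(z)\le R_l\le2R(z)$. So the sum in the statement is at most $(\frac23R(z))^{-d}\mathcal N(z,2R(z))\le3^dKM$.

If $R_l>w\ell$, some crowded pair has $y>w\ell$ and $|x_l-z|<2y$. Hence $\mathcal N(x_l,6\cdot2^iw\ell)>K(2^iw)^d$ for some integer $i\ge0$. Given $x_l$, this count minus one is binomial with mean at most $(13\cdot2^iw)^d$. By Chernoff's bound, the event has probability at most $\exp(-(2^iw)^d)$. Summing over $i$ completes the proof. ∎

**Proof of Theorem 1.1(1).** We run $I=\lceil(\ln n)^2/m\rceil$ independent rounds. Round $i$ uses intensity $ng/(8i^2)$, so the total is less than the remaining $ng/4$.

In round $i$, draw cells $Q_1,\dots,Q_M$ and radii as in Lemma 3.4. Let $\nu_l$ be the largest number of the form $n2^{-j}$ not exceeding $n/(8i^2C_1C_3MR_l^d)$. By Lemma 3.4, independent marking gives each $l$ its own Poisson process of intensity $C_1\nu_lg$ on its ball. Moreover $\nu_lR_l^d\gtrsim n/(I^2m)$, so $\nu_lR_l^d\ge\Lambda$ for $m\le cn$ and large $n$.

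Make the attempt of Lemma 3.3 for each $l$. Return the first $m$ points obtained over all rounds, and return arbitrary points if there are too few.

Compare this with an ideal scheme, in which an attempt in $Q$ has sub-probability density $c_*\ell^{-d}f1_Q$. Since the cells are uniform, ideal attempts are independent, succeed with probability $c_*$, and return points with density exactly $f$. As $c_*M\ge2m$, the probability of fewer than $m$ ideal successes in $i$ rounds is at most $e^{-im/4}$.

To compare one round, take nearly optimal splittings $|e_\nu|\le e'_\nu+e''_\nu$ for $\|\cdot\|_*$. Introduce intermediate attempts by truncating $e_\nu$ to $[-e''_\nu,e''_\nu]$. Their densities lie between the real and ideal ones, so they have mass at most one.

Given the cells, the attempts are independent. Use a union bound between the real and intermediate attempts, and the Hellinger distance between the intermediate and ideal ones. Since $f\ge a$ and an ideal attempt fails with probability at least $1/2$, the conditional total variation distance is at most a constant times
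$$\sum_l\langle e'_{\nu_l}\rangle_{Q_l}+\Big(\sum_l\langle(e''_{\nu_l})^2\rangle_{Q_l}\Big)^{1/2}.$$

Let $P_j=\max_{l,Q}\mathbf P(\nu_l=n2^{-j}\mid Q_l=Q)$. Since $n/\nu_l\lesssim i^2(R_l/\ell)^d$, Lemma 3.4 gives $P_j\lesssim(i^22^{-j})^{2C_2+2}$. Averaging over the cells, the distance for round $i$ is at most a constant times
$$\sum_{j\ge0}\sqrt{P_j}\,\|e_{n2^{-j}}\|_*\lesssim i^{2C_2+2}\,\mathcal R.$$

Couple the two schemes independently in each round. The event that the ideal scheme needs round $i$ depends only on earlier rounds. The total error is therefore at most a constant times
$$\sum_{i\ge1}e^{-(i-1)m/4}\,i^{2C_2+2}\,\mathcal R+e^{-(\ln n)^2/4}\lesssim\mathcal R.$$
The events discarded earlier are negligible by (3.1). ∎

### 3.2. The lower bounds

The local notation of Section 3.1 is no longer in force. Fix a sampler, with output $Y=(Y_1,\dots,Y_m)$ and maximal error $\Delta$.

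Let $\chi$ be a smooth density that vanishes on $[0,1/2]^d$. Choose $L_0$ to exceed by one the supremum and Besov norms of all the densities $a'+(1-a')\chi$ with $0\le a'\le1$. Let $\psi$ be smooth and supported in $(-1/2,1/2)^d$, with $0\le\psi\le1$ and $\psi=1$ on the *core* $[-1/4,1/4]^d$.

We place $J$ disjoint cubes of side $H$ in $[0,1/2]^d$, which is possible when $w=JH^d\le4^{-d}$. Each cube has local coordinates in $[-1/2,1/2]^d$. A sum of bumps, one in each cube and with uniformly smooth profiles, has $\omega_N(\cdot,y)_p\lesssim w^{1/p}\min\{1,(y/H)^N\}$. Its Besov norm is therefore
$$O(H^{-s}w^{1/p}).\tag{3.8}$$

**Lemma 3.5.** *Let $0\le a<1$. There is $c_0\in(0,4^{-d}]$ with the following property. Suppose that $a\le a'\le(1+a)/2$, $0<\epsilon\le a'$, and*
$$\epsilon\le c_0\min\{1,H^sw^{-1/p}\},\qquad nH^da'^2\le c_0,\qquad mwa'\le c_0.$$
*Then $\Delta\gtrsim mw\epsilon^2/a'$.*

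*Proof.* Let $\bar g=\theta+(1-\theta)a'$, and let $\psi^{(j)}$ be the copy of $\psi$ in cube $j$. For $\tau\in[0,2]^J$, put
$$g_\tau=\bar g\exp\Big(\epsilon\sum_j\tau_j\psi^{(j)}\Big)+c_\tau\chi,\qquad f_\tau=\frac{g_\tau-\theta}{1-\theta},$$
where $c_\tau$ makes the integral equal to one. For small $c_0$ we have $c_\tau>0$, and $f_\tau\in\mathcal F_a$ by (3.8).

Let $E_j$ be the event that exactly one output lies in the union of the cores and that it lies in core $j$. Fix $j$ and the other coordinates of $\tau$. For $\tau_j=i\in\{0,1,2\}$, let $P_i$ and $T_i$ be the probabilities of $E_j$ under the sampler and under $f_\tau^{\otimes m}$.

The second derivative of $\ln g_\tau$ in $\tau_j$ is zero on $[0,1/2]^d$ and $O(\epsilon^2H^d)$ elsewhere. So the middle likelihood is at most $K=\exp(Cn\epsilon^2H^d)$ times the geometric mean of the other two. For every $z>0$, it follows that
$$P_1\le\tfrac K2\,(zP_0+P_2/z).\tag{3.9}$$

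On the other hand, $T_i=m\mu_i(1-S_i)^{m-1}\sim mH^da'$, where $\mu_i$ is the $f_\tau$-mass of core $j$ and $S_i$ is that of all the cores. Since $S_i$ is convex in $i$, we have $(1-S_0)(1-S_2)\le(1-S_1)^2$. Hence
$$\frac{T_0T_2}{T_1^2}\le\frac{\mu_0\mu_2}{\mu_1^2}=1-\frac{\theta\bar g(e^\epsilon-1)^2}{(\bar ge^\epsilon-\theta)^2}\le1-c\,\frac{\epsilon^2}{a'^2}.$$
Also $K\le\exp(Cc_0\epsilon^2/a'^2)$. For small $c_0$, this gives $T_1-K\sqrt{T_0T_2}\gtrsim mH^d\epsilon^2/a'$. Taking $z=\sqrt{T_2/T_0}\sim1$ in (3.9), we obtain
$$\sum_{i=0}^2|P_i-T_i|\gtrsim mH^d\epsilon^2/a'.$$
Average over the other coordinates in $\{0,1,2\}$ and sum over $j$. Since the $E_j$ are disjoint, the left side becomes at most $6\Delta$. ∎

Let $W_N(y)$ be the probability that the sum of $N$ independent signs of mean $y$ is positive.

**Lemma 3.6.** *(1) $W_N'(y)\gtrsim\sqrt N$ for $0\le y\le1/(4\sqrt N)$.*

*(2) Suppose that $N$ independent signs have means at most $y+r_j$, where $0\le y\le1/4$ and $r_j\ge0$. Then their sum is positive with probability at most $W_N(y)+CN^{-1/2}\sum_jr_j$.*

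*Proof.* The derivative of the probability in the $j$-th mean is half the probability that the other signs sum to $0$ or $1$. Stirling's formula gives (1).

For (2), monotonicity lets us take the means equal to $\min\{1,y+r_j\}$. We may assume $\sum r_j\le N/8$, since otherwise the bound is trivial. Along the segment from $(y,\dots,y)$ to these means, at least half of the means stay in $[0,1/2]$. By Fourier inversion, each partial derivative is then $O(N^{-1/2})$. ∎

**Proof of Theorem 1.1(2).** Lemma 3.5 with $a'=a$ gives
$$\Delta\gtrsim mw\min\{1,H^{2s}w^{-2/p}\}\qquad\text{if }nH^d\le c_0\text{ and }H^d\le w\le c_0/m.\tag{3.10}$$
Take $nH^d=c_0$. If $p\ge2$, take $w=c_0/m$. If $p<2$, take $w=c_0\min\{1/m,\max\{1/n,n^{-sp/d}\}\}$. In both cases $\Delta\gtrsim\min\{1,V\}$.

It remains to prove $\Delta\gtrsim\min\{1,U\}$. As in [8,9], we compare the two experiments under a prior with independent local perturbations.

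*Step 1: parameters.* Choose $a'\in(a,1)$ and $\rho''$ so that, with $\bar g=\theta+(1-\theta)a'$,
$$k-1<\rho''<\rho':=\frac{\bar g}{(1-\theta)a'}.$$
Let $\delta>0$ be small. The constants below do not depend on $\delta$. Put $\lambda=(m/n)^{1/(k-1)}$. Put $\gamma=1$ if $s\le2$, and $\gamma=\lambda^{2/(d+2)}$ otherwise. Set $h=(\delta\lambda/n)^{1/d}$, $H=h\gamma^{-1/2}$ and $\eta=nH^d$. Then
$$\eta\le\delta\lambda^{2/(d+2)}\le\delta\gamma,\qquad mH^d\le\delta\gamma^2.\tag{3.11}$$

Let $w_0=1$ if $p\ge2$, and $w_0=1/m$ otherwise. Put
$$J=\lfloor4^{-d}w_0H^{-d}\rfloor\ge1,\qquad\mu=mw_0\ge1,\qquad\epsilon_0=H^sw_0^{-1/p}.$$
A direct calculation gives $\epsilon_0\gamma\sqrt\mu=\delta^{s/d}U$.

If $p\ge2$, then $\epsilon_0\le\gamma$. This is clear for $s\le2$, and for $s>2$ we have $H^s\le n^{-2/d}\le\gamma$. If $p<2$ and $\epsilon_0>\gamma$, then (3.10) with $w=c_0/m$ already gives $\Delta\gtrsim\min\{1,\epsilon_0^2\}\ge\min\{1,\epsilon_0\gamma\}$, as required. So assume $\epsilon_0\le\gamma$, and set
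$$\epsilon=\delta\min\{\epsilon_0,(\gamma\sqrt\mu)^{-1}\}\le\delta\gamma,\qquad\omega=\epsilon\gamma\sqrt\mu=\delta\min\{\delta^{s/d}U,1\}.$$

*Step 2: the prior.* In local coordinates, let $\psi_0=\psi$, $\psi_i=u_i\psi$ for $1\le i\le d$, and $\psi_{d+1}=|u|_2^2\psi$. For $v$ in the core, there are coefficients $|c_\alpha(v)|\le d$ with
$$\sum_{\alpha=0}^{d+1}c_\alpha(v)\psi_\alpha(u)=\psi(u)\big(\gamma-|u-v|_2^2\big).\tag{3.12}$$
Give the cubes independent uniform labels $\tau_j=(\sigma_j,\alpha_j)\in\{\pm1\}\times\{0,\dots,d+1\}$. Let $\xi$ equal $\sigma_j\psi_{\alpha_j}$ in cube $j$ and zero elsewhere. With $f_0=a'+(1-a')\chi$, define
$$F=f_0(1+\rho'\epsilon\xi),\qquad G=\theta+(1-\theta)F,\qquad g=\frac G{\int G},\qquad f=\frac{g-\theta}{1-\theta}.$$
On the cubes, $G=\bar g(1+\epsilon\xi)$. For small $\delta$, (3.8) shows that $f\in\mathcal F_a$ for all labels.

Let $X$ be a Poisson process of intensity $4nG$. Except with probability $e^{-cn}$ it has at least $n$ points, and we give the sampler $n$ of them, chosen at random. Let $\mathbf P$ be the resulting law of $(\tau,X,Y)$. Let $\tilde{\mathbf P}$ be the finite measure under which $\tau$ has its prior law and $Y$ has the unnormalized density $F^{\otimes m}$.

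The variable $z=\int G-1$ is a sum of $J$ independent symmetric terms of size $O(\epsilon H^d)$, and $|F/f-1|\lesssim|z|$. By Hoeffding's inequality and (3.11),
$$\mathrm E\|F^{\otimes m}-f^{\otimes m}\|_1\le\mathrm E\big(e^{Cm|z|}-1\big)\lesssim m\epsilon\sqrt{w_0H^d}\le\sqrt\delta\,\omega.$$
Thus the $L^1$ distance between the distributions of $(\tau,Y)$ under $\mathbf P$ and $\tilde{\mathbf P}$ is at most
$$2\Delta+2e^{-cn}+C\sqrt\delta\,\omega.\tag{3.13}$$

*Step 3: a test.* Call a cube *usable* if it contains exactly one output and that output lies in its core. Under $f^{\otimes m}$, the number of usable cubes has mean $\gtrsim\mu$ and second moment $\lesssim\mu^2$. By the Paley–Zygmund inequality, there is $c_1>0$ such that the event $E$ of at least $N=\lceil c_1\mu\rceil$ usable cubes has probability at least $2c_1$. We may assume $\Delta\le c_1/2$, and then $\mathbf P(E)\ge c_1$ for large $n$.

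On $E$, take the first $N$ usable cubes, and let $v_j$ be the local coordinate of the output in cube $j$. Given $(\tau,Y)$, draw independent signs $B_j$ with means $\sigma_jc_{\alpha_j}(v_j)/d$. Put $y=\epsilon\gamma/(d(d+2))$, so that $y\sqrt N\sim\omega\le\delta$, and define
$$\Xi=1_E\Big(W_N(\rho'y)-1_{\{\sum_jB_j>0\}}\Big).$$
Under $\tilde{\mathbf P}$ and given $Y$, the labels of these cubes are independent, with weights proportional to $1+\rho'\epsilon\sigma\psi_\alpha(v_j)$. By (3.12), the $B_j$ are then independent with mean exactly $\rho'y$. Hence $\Xi$ has integral zero under $\tilde{\mathbf P}$.

*Step 4: the test under the sampler.* Under $\mathbf P$, the output depends on $\tau$ only through $X$. So the labels are independent given $(X,Y)$. If $X$ has $n_j$ points in cube $j$, with local coordinates $u$, the weights of $\tau_j$ are proportional to
$$\exp\Big(-4\eta\bar g\epsilon\sigma\int\psi_\alpha\Big)\prod_u\big(1+\epsilon\sigma\psi_\alpha(u)\big).$$
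Expanding and using (3.12) gives
$$\mathrm E[B_j\mid X,Y]=\frac{\epsilon}{d(d+2)}\sum_u\psi(u)\big(\gamma-|u-v_j|_2^2\big)+O\big(\epsilon\eta+\epsilon^2(1+n_j)^2\big).$$
The expansion applies when $\epsilon(1+n_j)$ is small, and otherwise the error term makes the formula trivial.

Let $N_j$ count the points of $X$ in cube $j$ within Euclidean distance $h$ of its output. Only these points contribute positive terms to the sum. Since $\epsilon,\eta\le\delta\gamma$,
$$\mathrm E[B_j\mid X,Y]\le y\big(N_j+C\delta(1+n_j)^2\big).$$
Put $K=(k-1)(d+2)$. For small $\delta$, the right side is at most $y(\rho''+R_j)$, where
$$R_j=N_j1_{\{N_j\ge k\}}+(1+n_j)^21_{\{n_j>K\}}.$$
Each point counted by the first term lies in one of the $J$ cubes and has at least $k-1$ other points within distance $2h$. No point is counted twice. Therefore, whatever the sampler does,
$$\mathrm E\sum_jR_j\lesssim nw_0(nh^d)^{k-1}+J\eta^{K+1}\lesssim\delta\mu,$$
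where the last step uses (3.11).

Lemma 3.6, applied conditionally on $(X,Y)$, now gives
$$\mathrm E\,\Xi\ge c\,y\sqrt N\,\mathbf P(E)-CyN^{-1/2}\delta\mu\ge(c''-C'\delta)\,\omega.$$
Since $|\Xi|\le1$, this expectation is at most (3.13). Fix $\delta$ small enough. As $\omega$ is at least a negative power of $n$, we obtain $\Delta\gtrsim\min\{1,U\}$ for large $n$. ∎

**Proof of Corollary 1.1.** Drawing one point from a density estimator $\tilde f$ gives a sampler with error $\frac12\|\mathrm E\tilde f-f\|_1$. Conversely, take a sampler and convolve the conditional law of its output with a narrow uniform kernel. This gives a density estimator. Its bias exceeds twice the sampler's error by at most the $L^1$ smoothing error of $f$, which tends to zero uniformly on $\mathcal F_a$. This proves (1).

For (2), solve $U+V\lesssim\varepsilon$ for $m\le n$. When $p<2$, note that $(s/d+\beta)/(1/p+\beta)\ge\min\{1,sp/d\}$. So the constraint from $U$ is not active, and neither is the third term of the stated minimum. ∎

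**Proof of Corollary 1.2.** For $m\sim n$ we have $U\sim n^{1/\min\{p,2\}-s/d}$, so Theorem 1.1(2) gives necessity. If $s>d/\min\{p,2\}$, enlarge the class by slightly decreasing $s$ and $a$, and increasing $L$, so as to avoid the boundary cases. Then $U$ and $V\sim n^{2/p-2s/d}$ both tend to zero, and Theorem 1.1(1) applies. ∎

**Proof of Theorem 1.2.** Take the linear estimator $\hat f_n$ of [4], with periodized wavelets of regularity greater than $s$ and resolution $2^j\sim n^{1/(2s+d)}$. Its mean is the wavelet projection of $f$. The usual bias and variance bounds give
$$\mathrm E\|\hat f_n-f\|_1\lesssim2^{-js}+(2^{jd}/n)^{1/2}\lesssim n^{-s/(2s+d)}.$$
Normalizing the positive part at most doubles this error. Drawing $m$ points from the resulting density gives the upper bound.

For the lower bound, apply Lemma 3.5 with $H=\frac14n^{-1/(2s+d)}$, $J=\lfloor(4H)^{-d}\rfloor$ and $a'=\epsilon=c_0\min\{H^s,1/m\}$. Then $w\sim1$, and so $\Delta\gtrsim m\epsilon$. ∎

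## 4. Conclusions

For a known mixing proportion and bounded Besov densities on the torus, we have found the order of the error made in converting a mixture sample into a direct one, outside three boundary cases. For densities bounded away from zero, it is determined by the spacing of $k$-point clusters and by a convexity obstruction at the scale $n^{-1/d}$. For densities that may vanish, wavelet estimation already gives the best order.

When $\rho\notin\mathbb N$ and $s=2$ or $s=d/p$, decreasing $s$ slightly gives bounds that match within an arbitrarily small power of $n$. When $\rho$ is an integer, our lower bound uses $k=\rho$, while decreasing $a$ gives an upper bound with $k=\rho+1$. The exact order in these boundary cases, and the best constant $c$ in Corollary 1.2, are not determined here.
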